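# On the Minimax Risk for Treatment Initiation Regimes in a Hazard Model without Covariate Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2021) choose when to start treatment by maximizing a restricted mean residual lifetime. They motivate this criterion by a hazard model with unspecified covariate effects, but their theory requires three bounded derivatives in the covariates. We determine what can be achieved without that smoothness. We assume bounded proportional hazards after initiation, a nondegenerate minimum of the hazard at a Lipschitz regime, and a positive density of the observed initiation time with bounded logarithmic derivative. With independent censoring, fixed follow-up and a known baseline hazard, the minimax risk for the optimal regime is $\{c^*+o(1)\}\log\log n/\log n$, where $c^*$ is given by an explicit arcsine formula. The lower bound, including its constant, holds within the original hazard model under an unknown assignment mechanism. It also holds in randomized trials with unspecified pre-treatment hazards, where it is caused by deaths during the waiting period. A new value search estimator gives the matching upper bound. For an unknown baseline hazard that is bounded above and below, we prove identification and an upper bound of order $1/\log\log n$. The optimal value, in contrast to the optimal regime, has no uniformly consistent estimator over our class.

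## 1 Introduction

Choosing the time to start a treatment differs from choosing its dose. A patient must survive until the assigned time in order to be treated, so early and late starters are different populations even when the time is randomized. Structural models for initiation times were developed by Lok and DeGruttola (2012) and Hu et al. (2018). Chen et al. (2021) proposed an individualized regime that maximizes the covariate-averaged restricted mean residual lifetime at the end of the initiation window. They showed that, in a hazard model with unspecified covariate effects, this regime minimizes every patient's post-treatment hazard. They also stated polynomial convergence rates for a kernel estimator, assuming that the survival function and the design density have three bounded derivatives.

It is natural to ask whether smoothness in the covariates is needed. For an ordinary mean outcome and a known assignment density it is not, because inverse weighting only smooths over the treatment (Kallus and Zhou, 2018). For an unknown assignment mechanism, rates for continuous treatments depend on the smoothness of nuisance functions (Bonvini and Kennedy, 2022). Without any smoothness, uniformly consistent estimation is generally impossible (Robins and Ritov, 1997).

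The survival literature does not settle the question either. Conditioning on survival is known to bias hazard comparisons in randomized trials (Hernán, 2010; Aalen et al., 2015; Post et al., 2024). Identification and convergence rates have been studied in mixed proportional hazards models (Elbers and Ridder, 1982; Ishwaran, 1996; Ridder and Woutersen, 2003), and identification has been studied in timing-of-events models (Abbring and van den Berg, 2003). That work uses regressors independent of the frailty or a model for the initiation process. We impose neither.

In this article we show that, in a bounded hazard model, the optimal regime can still be estimated, but only at a logarithmic rate. Under Conditions C1–C4 of Section 3, with a small enough positivity constant and a known baseline hazard, the minimax risk is asymptotic to

$$
\frac{\gamma_+-\gamma_-}{\kappa}\cdot\frac2\pi\arcsin\Big(\frac{w_+-w_-}{w_++w_-}\Big)\cdot\frac{\log\log n}{\log n}.
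$$

Here $[w_-,w_+]$ is the range of the optimal post-treatment hazard multiplier, and $\kappa$ bounds the curvature of the log hazard from below. In a uniformly randomized trial, $[\gamma_-,\gamma_+]$ is the range of the hazard while waiting. Asymptotically, halving the error requires roughly squaring the sample size.

Several of our tools come from earlier work. Moment matching gives logarithmic lower bounds in Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2020); Cai and Low also obtain an exact constant, for a nonsmooth functional of normal means. Hiding a latent variable in fine covariate strata is an idea of Robins and Ritov (1997). The potential-theoretic treatment of weighted polynomials follows Mhaskar and Saff (1985) and Saff and Totik (1997). The new ingredients are a criterion that dominates survivor selection at the best possible rate, and survival models that remain indistinguishable at all initiation times simultaneously.

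Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Definitions

Let $[0,a_0]$ be the initiation window and $\tau>a_0$ the end of follow-up. A patient has baseline profile $Z=(X,U)$. Regimes may depend on the recorded covariates $X\in[0,1]^p$. The variable $U$ collects any further characteristics; it may be absent, and our estimators never use it.

Let $A^*\in[0,a_0]$ be the assigned initiation time. Let $T^*(a)$ be the potential survival time under assignment $a$, continuously distributed given $Z$. We assume that $T=T^*(A^*)$, that $\{T^*(a)\}_a$ is independent of $A^*$ given $Z$, and that the censoring time $C\le\tau$ is independent of $(Z,A^*,T)$.

Put $\tilde T=\min(T,C)$ and $\Delta=I(T\le C)$. Let $A=A^*$ if $A^*\le\tilde T$, and $A=\infty$ otherwise. The data are $n$ independent copies of $(X,A,\tilde T,\Delta)$.

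We suppose that the hazard of $T^*(a)$ given $Z=z$ satisfies

$$
\lambda(t;a,z)=\lambda_0(t)\,w(a,z),\qquad a\le t\le\tau, \tag{1}
$$

where $w(\cdot,z)$ is minimized at $d_0(x)$. No form is imposed for $t<a$. A special case is the model of Chen et al. (2021),

$$
\lambda(t;a,x)=\lambda_0(t)\exp\big[\mu_0(x)+I(t\ge a)\,Q\{a-d_0(x)\}H_0(x)\big]. \tag{2}
$$

Write $\Lambda_0(t)=\int_0^t\lambda_0$. The restricted mean residual lifetime at $a_0$ and the value of a regime $d$ are

$$
m(a,z)=\int_{a_0}^\tau e^{-w(a,z)\{\Lambda_0(t)-\Lambda_0(a_0)\}}dt,\qquad V(d)=E[m\{d(X),Z\}].
$$

Thus $d_0$ maximizes $V$. When $U$ is absent, $V$ is the value function of Chen et al.

Assignment and early death act on the treated patients through the *entry density*

$$
e(a,z)=f_{A^*\mid Z}(a\mid z)\,\mathrm{pr}\{T^*(a)\ge a\mid Z=z\}.
$$

If $A^*$ is uniformly randomized and has no effect before treatment starts, then $-\partial_a\log e(a,z)$ is the untreated hazard at time $a$.

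### 2.2 An example

The following example uses the familiar stability of gamma frailties under selection. Let $\lambda_0=1$, let $A^*$ be randomized, and put

$$
Q(u)=\kappa u^2/2-q_0,\qquad q_0=\kappa a_0^2/2. \tag{3}
$$

Let $U_1,U_2$ be independent gamma variables with shape and rate $N$. Consider two populations with untreated hazard $U_1$. After initiation at $a$, the hazard is $U_1e^{Q(a-d)}$ in the first and $U_2e^{Q(a-d)}/(1+a/N)$ in the second. In both populations,

$$
\mathrm{pr}(T>t\mid A^*=a)=\Big\{1+\frac{a+e^{Q(a-d)}(t-a)}{N}\Big\}^{-N},\qquad t\ge a,
$$

so the data have the same law. Yet the optimal time is $d$ in the first population. For interior $d$ and large $N$, it solves $\kappa(a-d)=1/(N+a)$ in the second.

These frailties are unbounded. For bounded hazards, our results show that such an exact imitation is impossible, and they quantify how close an imitation can be.

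### 2.3 Estimation procedure

Suppose that $\lambda_0$ is known and that $-\partial_a\log e\in[\gamma_-,\gamma_+]$. Put $\Gamma=\gamma_+-\gamma_-$ and $\bar\gamma=(\gamma_++\gamma_-)/2$. For an increasing function $F$, let $\Phi(a,z)=e^{\bar\gamma a}e(a,z)F\{w(a,z)\}$. Then

$$
\partial_a\Phi=e^{\bar\gamma a}e(a,z)\big[(\bar\gamma+\partial_a\log e)F(w)+wF'(w)\,\partial_a\log w\big]. \tag{4}
$$

The first term in brackets is due to selection and is at most $\Gamma|F|/2$ in absolute value. The second has the sign of $a-d_0(x)$. We therefore want an estimable $F$ for which $wF'/|F|$ is uniformly large.

Let $b=\Lambda_0(\tau)-\Lambda_0(a_0)$, and let $\omega$ be the probability density on $[0,b]$ proportional to $u^k(b-u)^k$. For a polynomial $P(w)=\sum_{j\le k}c_jw^j$, put $\psi=\sum_jc_j\omega^{(j)}$ on $[0,b]$ and $\psi=0$ elsewhere. Integration by parts gives

$$
F(w):=\int_0^b\psi(u)e^{-wu}du=P(w)\hat\omega(w),\qquad \hat\omega(w)=\int_0^b\omega(u)e^{-wu}du. \tag{5}
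$$

Partition $[0,1]^p$ into cubes $B$ of side $k^{-2}$, and partition $[0,a_0]$ into consecutive intervals $J_l$ of length $a_0k^{-2}$. Let $\hat S_C$ be the Kaplan–Meier estimator of $S_C(t)=\mathrm{pr}(C\ge t)$. Define

$$
M_n(B,l)=\frac1n\sum_{i:\,X_i\in B,\ A_i\in J_l}e^{\bar\gamma A_i}\int_{A_i}^{\tilde T_i}\frac{\psi\{\Lambda_0(t)-\Lambda_0(A_i)\}}{\hat S_C(t)}\,d\Lambda_0(t).
$$

For $x\in B$, let $\hat d(x)$ be the midpoint of an interval $J_l$ that minimizes $M_n(B,l)$.

The simplest choice is $P(w)=w^k$, for which $\psi$ is a multiple of a Legendre polynomial. The optimal constant requires the polynomial of Lemma 2 in the Appendix, which changes sign at the harmonic mean of $w_-$ and $w_+$.

## 3 Asymptotic properties

Fix constants $0<w_-<w_+$, $0<\kappa<\bar\kappa$, $\gamma_-<\gamma_+$, $L>0$ and $\epsilon_0>0$. We assume the following conditions.

- **C1.** Model (1) holds, and $\lambda_0$ is positive and continuously differentiable on $[0,\tau]$.
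- **C2.** The regime $d_0:[0,1]^p\to[0,a_0]$ is $L$-Lipschitz. For every $z=(x,u)$, the function $w(\cdot,z)$ is continuously differentiable, $w\{d_0(x),z\}\in[w_-,w_+]$, and
$$\kappa\le\frac{\partial_a\log w(a,z)}{a-d_0(x)}\le\bar\kappa\qquad\text{for }a\ne d_0(x).$$
- **C3.** For every $z$, the function $e(\cdot,z)$ is continuously differentiable, $e\ge\epsilon_0$, and $\gamma_-\le-\partial_a\log e\le\gamma_+$.
- **C4.** The density of $X$ is at least $\epsilon_0$, and $S_C(\tau)\ge\epsilon_0$.

Condition C2 makes the optimum nondegenerate. It implies $w_-\le w\le\bar w:=w_+e^{\bar\kappa a_0^2/2}$. Condition C3 limits how fast the treated population can change with the initiation time. Both $w$ and $e$ need only be measurable in $z$.

For a given $\lambda_0$, let $\mathcal P$ be the class of laws satisfying C1–C4. For any class $\mathcal Q$, define

$$
\mathcal R_n(\mathcal Q)=\inf_{\hat d}\sup_{\mathbb P\in\mathcal Q}E\|\hat d-d_0\|_\infty .
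$$

Put

$$
r_n=\frac{\log\log n}{\log n},\qquad \rho=\frac{w_+-w_-}{w_++w_-},\qquad \theta=\frac2\pi\arcsin\rho,\qquad c^*=\frac{\Gamma\theta}{\kappa}.
$$

**Theorem 1.** *Let $\lambda_0$ be known and $0<\eta<1/2$. Construct $\hat d$ with $k=\lfloor(1-\eta)/(2r_n)\rfloor$ and the polynomial of Lemma 2. Then, uniformly over $\mathcal P$, with probability $1-O(1/n)$,*

$$
\|\hat d-d_0\|_\infty\le\{(1-\eta)^{-4}c^*+o(1)\}\,r_n .
$$

The lower bound needs only two small subclasses of $\mathcal P$. In both, $U$ is absent, $X$ is uniform, $C\equiv\tau$, the regime $d_0$ is constant, and $Q$ is the known function (3).

- In $\mathcal P_{\rm obs}$, model (2) holds for all $t$, and the assignment density is unknown.
- In $\mathcal P_{\rm rct}$, the time $A^*$ is independent of $X$, with known density proportional to $e^{-\gamma_0a}$, where $\gamma_0=\min(\gamma_-,0)$. This is uniform randomization if $\gamma_-\ge0$. The hazard has the form (2) with $H_0=1$ for $t\ge a$, and it depends only on $(t,x)$ for $t<a$.

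So that the positivity bounds do not exclude our constructions, we assume in Theorems 2 and 3 that

$$
\epsilon_0\le\min\Big[1,\ a_0^{-1}\exp\big\{-a_0(|\gamma_-|+|\gamma_+|)-w_+e^{q_0}\Lambda_0(a_0)\big\}\Big]. \tag{6}
$$

**Theorem 2.** *Let $\lambda_0$ be known and assume (6). For each $\mathcal Q\in\{\mathcal P,\mathcal P_{\rm obs},\mathcal P_{\rm rct}\}$,*

$$
\lim_{n\to\infty}\mathcal R_n(\mathcal Q)/r_n=c^* .
$$

*For $\mathcal P_{\rm rct}$ this remains true if $A^*$ is recorded for every patient.*

Next consider the indexed regimes $d_\beta(x)=\phi\{(1,x^T)\beta\}$ of Chen et al., where $\phi$ is $a_0$ times the logistic or standard normal distribution function. Let $\mathcal P_\phi$ consist of the laws in $\mathcal P$ with $d_0=d_\beta$ for some $\beta$ in a fixed closed ball of positive radius centered at zero.

**Theorem 3.** *Let $\lambda_0$ be known and assume (6). Then*

$$
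\inf_{\hat\beta}\sup_{\mathcal P_\phi}E\|\hat\beta-\beta\|\asymp r_n,\qquad 
\inf_{\hat d}\sup_{\mathcal P_\phi}E\{V(d_0)-V(\hat d)\}\asymp r_n^2,
$$

*whereas $\liminf_n\inf_{\hat V}\sup_{\mathcal P_\phi}E|\hat V-V(d_0)|>0$.*

Finally, fix $0<\lambda_-<\lambda_+$. Let $\mathcal P^*$ be the union of the classes $\mathcal P$ over all baseline hazards with $\lambda_-\le\lambda_0\le\lambda_+$.

**Theorem 4.** *The regime $d_0$ is identified in $\mathcal P^*$, and $\mathcal R_n(\mathcal P^*)=O(1/\log\log n)$.*

We give an informal explanation of $c^*$. With fixed follow-up, the data reveal about $k=1/(2r_n)$ moments of the distribution of $w$ among patients who start at a given time. For polynomials of degree $k$, the best uniform lower bound on $wP'/|P|$ over $[w_-,w_+]$ is about $k/\theta$. By (4), the treatment effect then dominates selection once $|a-d_0|$ exceeds $\Gamma\theta/(2\kappa k)=c^*r_n$.

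## 4 Discussion

Theorems 2 and 3 show that covariate smoothness cannot be dropped from the residual lifetime approach if a polynomial rate is wanted. Theorem 2 shows that the structure of model (2) alone does not replace it, and neither does randomization alone.

The lower bounds do not depend on irregular functions of a continuous covariate. The strata in their proofs can equally be the cells of $\lceil3\log_2n\rceil$ recorded binary covariates, for which smoothness is no restriction.

Two questions remain open. First, for an unknown baseline hazard we have not closed the gap between the lower bound of order $r_n$ and the upper bound of Theorem 4. Second, our randomized construction uses a time-varying pre-treatment hazard. We have not determined the risk when randomization and the whole of model (2) are imposed together.

## References

Aalen, O. O., Cook, R. J. and Røysland, K. (2015). Does Cox analysis of a randomized survival study yield a causal treatment effect? *Lifetime Data Analysis* 21, 579–593.

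Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71, 1491–1517.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré B* 35, 735–763.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Chen, X., Song, R., Zhang, J., Adams, S. A., Sun, L. and Lu, W. (2021). On estimating optimal regime for treatment initiation time based on restricted mean residual lifetime. arXiv:2107.04839.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Review of Economic Studies* 49, 403–409.

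Hernán, M. A. (2010). The hazards of hazard ratios. *Epidemiology* 21, 13–15.

Hu, L., Hogan, J. W., Mwangi, A. W. and Siika, A. (2018). Modeling the causal effect of treatment initiation time on survival: application to HIV/TB co-infection. *Biometrics* 74, 703–713.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Annals of Statistics* 24, 1572–1585.

Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *Proceedings of AISTATS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lok, J. J. and DeGruttola, V. (2012). Impact of time to start treatment following infection with application to initiating HAART in HIV-positive patients. *Biometrics* 68, 745–754.

Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? *Constructive Approximation* 1, 71–91.

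Post, R. A. J., van den Heuvel, E. R. and Putter, H. (2024). The built-in selection bias of hazard ratios formalized using structural causal models. *Lifetime Data Analysis* 30, 404–438.

Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. *Econometrica* 71, 1579–1589.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

## Appendix A: Proofs of Theorems 1–4

### Notation and lemmas

The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $n$, $k$ or the law. The lemmas are proved in Appendix B.

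Put $w_\circ=2w_-w_+/(w_-+w_+)$ and $y_\circ=\log w_\circ$. For $0<\varrho<1$, let

$$
I_\varrho=\Big[\frac{w_\circ}{1+\varrho},\frac{w_\circ}{1-\varrho}\Big],\qquad \theta(\varrho)=\frac2\pi\arcsin\varrho .
$$

In particular, $I_\rho=[w_-,w_+]$ and $\theta(\rho)=\theta$.

**Lemma 1.** *There is a probability measure $\sigma$ on $I_\varrho$ with the following properties. The function $G(v)=\mathrm{Re}\int v(v-\zeta)^{-1}\sigma(d\zeta)$, defined for $v\notin I_\varrho$, satisfies $|G|\le1/\theta(\varrho)$. It extends continuously to $\mathbb C\setminus\{w_\circ\}$, with*

$$
G(w)=\frac{\mathrm{sgn}(w-w_\circ)}{\arcsin\varrho}\arcsin\min\Big\{1,\frac{\varrho w}{|w-w_\circ|}\Big\},\qquad w>0. \tag{7}
$$

*The potential $\Pi(v)=\int\log|v-\zeta|\,\sigma(d\zeta)$ is continuous on $\mathbb C$, and $\Pi(e^y)-\Pi(w_\circ)=\int_{y_\circ}^yG(e^u)\,du$.*

**Lemma 2.** *Let $0<\eta<1/2$. There are $w^*\in(w_+,\bar w]$ and, for large $k$, real polynomials $P$ of degree at most $k$ with coefficients bounded by $K^k$, such that*

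$$
P'\ge K^{-k}\ \text{ and }\ wP'\ge\tfrac k2|P|\ \text{ on }[w_-,\bar w],\qquad 
wP'\ge(1-\eta)\frac k\theta|P|\ \text{ on }[w_-,w^*].
$$

For the lower bound, fix $0<\varrho<\rho$ and put $N=k/\theta(\varrho)$, so that $N>k$. Choose a compact interval $\mathcal Y\subset(\log w_-,\log w_+)$ whose interior contains $\log I_\varrho$. Let $\chi$ be a smooth function with $0\le\chi'\le1$, $\chi(u)=0$ for $u\le0$, and $\chi(u)=u-1$ for $u\ge2$. Let $g$ be the probability density on $\mathbb R$ proportional to

$$
\exp\big[-\chi\{N(|y-y_\circ|-k^{-1/2})\}\big].
$$

This is a Laplace-type density with a flat top. The next lemma replaces its translates by densities on $\mathcal Y$.

**Lemma 3.** *Fix $K_0$. For large $k$ there are positive densities $g_s$ on $\mathcal Y$, for $|s|\le K_0/N$, smooth in $(s,y)$, such that uniformly in $s$:*

1. *$\int_{\mathcal Y}e^{ly}g_s(y)\,dy=e^{ls}\int_{\mathbb R}e^{ly}g(y)\,dy$ for $l=0,\dots,k$;*
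2. *$|\partial_s\log g_s|\le\{1+o(1)\}N$, and $g_s(y)\ge c\sqrt k$ for $|y-y_\circ|\le k^{-1/2}$;*
3. *$|\partial_s^i\int_{\mathcal Y}\Psi g_s\,dy|\le K\|\Psi\|_{C^3(\mathcal Y)}$ for $i\le3$ and every $\Psi\in C^3(\mathcal Y)$.*

A *population* is a joint law of a type, $A^*$ and $T$ that satisfies C1–C3 with the type in place of $Z$ and with a constant regime. Define measures $\nu_a$ by

$$
\mathrm{pr}\{A^*\in da,\ T\ge a,\ w(a,\text{type})\in dw\}=\nu_a(dw)\,da .
$$

A population generates a prior on $\mathcal P$ as follows. Take $X$ uniform, $U$ absent and $C\equiv\tau$. Cut $[0,1]^p$ into $n^3$ slabs of equal volume, and draw an independent type for each slab. On each slab, give $(A^*,T)$ the conditional law of its type.

**Lemma 4.** *Let $k\ge(1+\eta)/(2r_n)$ for a fixed $\eta>0$. Suppose that two populations have the same subdistribution of $T$ on $\{T<A^*\}$, and that their measures $\nu_a$ have the same moments of orders $0,\dots,k$ for every $a$. Then the total variation distance between the two prior mixtures of the data tends to zero. If the subdistributions of $(A^*,T)$ on $\{T<A^*\}$ also agree, the same holds when $A^*$ is always recorded.*

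For boxes $B\subset[0,1]^p$, intervals $J\subset[0,a_0]$ and $t\in[a_0,\tau]$, let $S_{\mathbb P}(B,J,t)=\mathrm{pr}(X\in B,A^*\in J,T\ge t)$.

**Lemma 5.** *If $\mathbb P,\tilde{\mathbb P}\in\mathcal P^*$ have regimes $d_0\neq\tilde d_0$, then*

$$
\|S_{\mathbb P}-S_{\tilde{\mathbb P}}\|_\infty\ge\exp\{-\exp(K/\|d_0-\tilde d_0\|_\infty)\}.
$$

We also use the inequality of Bitouzé et al. (1999). Let $\hat H$ be the Kaplan–Meier estimator of a distribution function $H$, under independent censoring with survival function $\bar H_c$. For an absolute constant $K$ and all $u>0$,

$$
\mathrm{pr}\{\sqrt n\,\|\bar H_c(\hat H-H)\|_\infty>u\}\le2.5\,e^{-2u^2+Ku}.
$$

Conditions C1–C3 give $\mathrm{pr}(T>\tau)\ge c$. Exchanging the roles of $T$ and $C$, we obtain, uniformly over $\mathcal P$ or $\mathcal P^*$,

$$
\mathrm{pr}\Big\{\sup_{t\le\tau}|\hat S_C(t)-S_C(t)|>n^{-1/2}\log n\Big\}=O(1/n). \tag{8}
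$$

### Proof of Theorem 1

On $[w_-,\bar w]$ we have $e^{-b\bar w}\le\hat\omega\le1$ and $|\hat\omega'/\hat\omega|\le b$. By (5) and Lemma 2, $F'=\hat\omega P'\{1+O(1/k)\}$. Hence, for large $k$,

$$
F'\ge K^{-k}\ \text{ and }\ wF'\ge ck|F|\ \text{ on }[w_-,\bar w],\qquad wF'\ge(1-\eta)^2\frac k\theta|F|\ \text{ on }[w_-,w^*].
$$

Let $\delta_n=\Gamma\theta/\{2\kappa k(1-\eta)^3\}$, and suppose that $|a-d_0(x)|\ge\delta_n$. With $w=w(a,z)$, we claim that

$$
\tfrac12\Gamma|F(w)|\le(1-\eta)\kappa|a-d_0(x)|\,wF'(w).
$$

If $w\le w^*$, this follows from the definition of $\delta_n$. If $w>w^*$, then C2 forces $|a-d_0(x)|\ge c$, and the claim follows for large $k$ from $wF'\ge ck|F|$. By (4), C2 and C3, we conclude that

$$
\mathrm{sgn}\{a-d_0(x)\}\,\partial_a\Phi(a,z)\ge K^{-k}\qquad\text{whenever }|a-d_0(x)|\ge\delta_n. \tag{9}
$$

Define $M(B,l)=E\{I(X\in B)\int_{J_l}\Phi(a,Z)\,da\}$. If $J_l\cup J_{l+1}$ lies to the right of $\sup_Bd_0+\delta_n$, then (9) and C4 give

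$$
M(B,l+1)-M(B,l)\ge K^{-k}=n^{-o(1)}.
$$

If it lies to the left of $\inf_Bd_0-\delta_n$, the same bound holds for $M(B,l)-M(B,l+1)$.

If $\hat S_C$ is replaced by $S_C$, then $M_n(B,l)$ becomes an average of independent variables with mean $M(B,l)$. This follows from (5), because $\tilde T\ge t\ge A^*$ implies $A=A^*$, and $\Lambda_0(\tau)-\Lambda_0(A^*)\ge b$.

The polynomial $\omega$ is bounded by $K^k$ within complex distance one of $[0,b]$. Cauchy's estimate therefore gives $\|\psi\|_\infty\le K^kk!=n^{(1-\eta)/2+o(1)}$. By Hoeffding's inequality over the $k^{2p+2}$ cells and by (8), with probability $1-O(1/n)$,

$$
\max_{B,l}|M_n(B,l)-M(B,l)|\le n^{-\eta/2+o(1)}.
$$

On this event, $M_n$ inherits the two monotonicity properties of $M$. Each minimizing interval is then within $\delta_n+O(k^{-2})$ of $d_0(x)$ for all $x\in B$. Since $\delta_n\sim(1-\eta)^{-4}c^*r_n$, the theorem follows. ∎

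### Proof of Theorem 2

The loss of $\hat d$ is at most $a_0$. Letting $\eta\downarrow0$ in Theorem 1 therefore gives the upper bound.

For the lower bound, fix $\eta\in(0,1)$ and $\varrho<\rho$, and put

$$
k=\Big\lceil\frac{1+\eta}{2r_n}\Big\rceil,\qquad \delta=\frac{(1-\eta)\Gamma}{2\kappa N},\qquad d_\pm=\frac{a_0}2\pm\delta,\qquad s(a)=\kappa\delta\Big(a-\frac{a_0}2\Big).
$$

Then $Ns(a)$ is bounded and $N|s'|=(1-\eta)\Gamma/2$. Moreover,

$$
Q(a-d_\pm)=q(a)\mp s(a), \tag{10}
$$

where $q$ does not depend on the sign.

For each subclass we construct two populations with regimes $d_\pm$ that satisfy Lemma 4. The two-point inequality for the resulting priors gives $\mathcal R_n\ge\delta\{1-o(1)\}$. Since

$$
\frac{\delta}{r_n}\to\frac{1-\eta}{1+\eta}\cdot\frac{\Gamma\theta(\varrho)}{\kappa},
$$

the theorem follows on letting $\eta\downarrow0$ and $\varrho\uparrow\rho$.

**Randomized trials.** Let the type $y\in\mathcal Y$ have density $g_{\pm s(0)}$. Let $A^*$ be independent of $y$, with the prescribed density. Put $\log w(a,y)=y+q_0+Q(a-d_\pm)$, and let the pre-treatment hazard be

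$$
\bar\gamma-\gamma_0-\partial_t\log g_{\pm s(t)}(y).
$$

By Lemma 3(2), for large $k$ this lies in $[\gamma_--\gamma_0,\gamma_+-\gamma_0]\subset[0,\infty)$. Together with (6), this gives C3. Condition C2 holds because $w(d_\pm,y)=e^y$.

The joint subdensity of type $y$ and untreated survival to time $t$ is $e^{-(\bar\gamma-\gamma_0)t}g_{\pm s(t)}(y)$. Its integral over $y$ does not depend on the sign. Hence the subdistributions of $(A^*,T)$ on $\{T<A^*\}$ agree.

By (10) and Lemma 3(1), for $l\le k$ the $l$th moment of $\nu_a$ is a common constant times

$$
e^{-\bar\gamma a}e^{l\{q_0+q(a)\mp s(a)\}}\int_{\mathcal Y}e^{ly}g_{\pm s(a)}(y)\,dy
=e^{-\bar\gamma a}e^{l\{q_0+q(a)\}}\int_{\mathbb R}e^{ly}g(y)\,dy. \tag{11}
$$

This does not depend on the sign, so Lemma 4 applies, even when $A^*$ is recorded.

**Model (2).** Here early deaths carry information about $\mu_0$, so we must match them by a separate correction. Let $\varepsilon=k^{-2/3}$. A type is a pair $(y,j)\in\mathcal Y\times\{0,1\}$. It follows model (2) with $\mu_0=y+q_0$, regime $d_\pm$, and $H_0$ equal to $h_j=1+j\varepsilon$. Its minimal value of $\log w$ is $y-j\varepsilon q_0$ and its curvature is $\kappa h_j$. Thus C2 holds for large $k$.

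Let $\xi$ be a smooth density supported in $|y-y_\circ|\le k^{-1/2}/2$, with $|\xi|\le K\sqrt k$ and $|\xi'|\le Kk$. For a function $v$ chosen below, define

$$
\begin{aligned}
f_-(a,y,j)&=g_{-h_js(a)}(y),\\
f_+(a,y,j)&=g_{h_js(a)}(y)+(-1)^jv(a)\,\xi\{y+j\varepsilon Q(a-d_+)\}.
\end{aligned}
$$

Give $(A^*,y,j)$ a density proportional to

$$
f_\pm(a,y,j)\exp\{-\bar\gamma a+e^{y+q_0}\Lambda_0(a)\}. \tag{12}
$$

We first work without normalization. The measure $\nu_a$ is then the image of $e^{-\bar\gamma a}f_\pm(a,\cdot,\cdot)$ under $w$. In the $+$ population,

$$
\log w=\{y+j\varepsilon Q(a-d_+)\}+q_0+Q(a-d_+),
$$

so the two terms containing $v$ cancel in $\nu_a$. Calculation (11), applied for each $j$, shows that the moments of orders $0,\dots,k$ agree.

The subdensity of $T$ on $\{T<A^*\}$ is $\lambda_0(t)\int_t^{a_0}\sum_j\int\Psi f_\pm\,dy\,da$, where

$$
\Psi(t,a,y)=\exp\big[y+q_0-\bar\gamma a+e^{y+q_0}\{\Lambda_0(a)-\Lambda_0(t)\}\big].
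$$

The two subdensities agree if

$$
\int_t^{a_0}\mathcal K(t,a)v(a)\,da=\int_t^{a_0}D(t,a)\,da,\qquad0\le t\le a_0, \tag{13}
$$

where

$$
\begin{aligned}
\mathcal K(t,a)&=\int\big[\Psi(t,a,y)-\Psi\{t,a,y-\varepsilon Q(a-d_+)\}\big]\xi(y)\,dy,\\
D(t,a)&=\sum_j\int_{\mathcal Y}\Psi(t,a,y)\{g_{-h_js(a)}(y)-g_{h_js(a)}(y)\}\,dy.
\end{aligned}
$$

Since $\Lambda_0\in C^2$, we have $\|\mathcal K\|_{C^2}\le K\varepsilon$. By (3), $Q(t-d_+)\le-c$ on $[0,a_0]$, and so

$$
|\mathcal K(t,t)|=e^{q_0-\bar\gamma t}\,\big|1-e^{-\varepsilon Q(t-d_+)}\big|\int e^y\xi(y)\,dy\ge c\varepsilon .
$$

With $\mathcal E(t,a,s)=\int_{\mathcal Y}\Psi g_s\,dy$, we can write

$$
D(t,a)=-s(a)\sum_jh_j\int_{-1}^1\partial_s\mathcal E\{t,a,uh_js(a)\}\,du .
$$

The function $s$ is affine with coefficients $O(1/k)$. Applying Lemma 3(3) to $\Psi$ and to its derivatives in $(t,a)$ gives $\|D\|_{C^2}\le K/k$.

Both sides of (13) vanish at $t=a_0$. It is therefore equivalent to its derivative,

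$$
\mathcal K(t,t)v(t)=\int_t^{a_0}\partial_t\mathcal K(t,a)v(a)\,da+D(t,t)-\int_t^{a_0}\partial_tD(t,a)\,da .
$$

After division by $\mathcal K(t,t)$, this is a Volterra equation of the second kind whose kernel is bounded in $C^1$. Successive approximation gives a solution with $\|v\|_\infty\le K/(k\varepsilon)=Kk^{-1/3}$. Differentiating the equation gives the same bound for $v'$.

For large $k$, the correction term in $f_+$ is supported in $|y-y_\circ|\le k^{-1/2}$, where $g_s\ge c\sqrt k$. The term and its $a$-derivative are $O(k^{1/6})$. Hence $f_+>0$, and

$$
|\partial_a\log f_\pm|\le(1-\eta)\Gamma/2+o(1)\le\Gamma/2 .
$$

For each type, the entry density is proportional in $a$ to $e^{-\bar\gamma a}f_\pm$. This gives the derivative bounds in C3, and the bound $e\ge\epsilon_0$ follows from (12) and (6).

Finally, the total mass of (12) is the mass of $\{T<A^*\}$ plus $\int\nu_a(\mathbb R)\,da$. Both parts agree in the two populations, so the normalizing constants are equal. Lemma 4 applies. ∎

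### Proof of Theorem 3

By C2, $m\{d_0(x),z\}-m(a,z)\asymp\{a-d_0(x)\}^2$ uniformly. Hence

$$
V(d_0)-V(d)\asymp E\{d(X)-d_0(X)\}^2 .
$$

Also, $\|d_\beta-d_{\beta'}\|_\infty\asymp\|\beta-\beta'\|$ on the ball. Let $\hat\beta$ minimize $\|d_\beta-\hat d\|_\infty$ over the ball. Then $\|d_{\hat\beta}-d_0\|_\infty\le2\|\hat d-d_0\|_\infty$, and Theorem 1 gives both upper bounds.

The regimes $d_\pm$ in the previous proof have parameters $(\phi^{-1}(d_\pm),0,\dots,0)$. These lie in the ball for large $n$ and are at distance of order $r_n$. Every regime $d$ satisfies $\int(d-d_+)^2dx+\int(d-d_-)^2dx\ge2\delta^2$. The same priors therefore give both lower bounds.

For the value, take two types $j\in\{-,+\}$ with $w(a,j)=w_j\exp\{\kappa(a-a_0/2)^2/2\}$. Let their pre-treatment hazards be $b_j\lambda_0(t)$, where $(b_-,b_+)=(0,w_+)$ in one population and $(w_+,0)$ in the other. Give $(A^*,j)$ a density proportional to $\exp\{-\bar\gamma a+b_j\Lambda_0(a)\}$.

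Conditions C1–C3 hold, and the regime is $d_\beta$ with $\beta=0$. The two populations have identical measures $\nu_a$ and identical early deaths, so Lemma 4 applies. However, the type with $b_j>0$ has a fixed probability greater than $1/2$. The means of $m(a_0/2,j)$ in the two populations therefore differ by a fixed amount. Under each prior, $V(d_0)$ is an average of $n^3$ independent bounded variables, and it converges in probability to the corresponding mean. The risk of any $\hat V$ is thus bounded away from zero. ∎

### Proof of Theorem 4

Let

$$
\hat S(B,J,t)=\frac1{n\hat S_C(t)}\sum_{i=1}^nI(X_i\in B,\ A_i\in J,\ \tilde T_i\ge t).
$$

For $t\ge a_0$, each indicator has mean $S_{\mathbb P}(B,J,t)S_C(t)$. Thus $S_{\mathbb P}$ is identified, and Lemma 5 shows that $d_0$ is identified.

The indicators form a Vapnik–Chervonenkis class. Together with (8), this gives $\|\hat S-S_{\mathbb P}\|_\infty\le n^{-1/3}$ with probability $1-O(1/n)$, uniformly over $\mathcal P^*$.

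The functions $S_{\mathbb P}$ are continuous on a compact index set, so they have a countable dense subfamily. From it, choose the first $S_{\hat{\mathbb P}}$ whose distance from $\hat S$ is within $n^{-1/3}$ of the infimum. Report the regime of $\hat{\mathbb P}$. On the event above, $\|S_{\hat{\mathbb P}}-S_{\mathbb P}\|_\infty\le3n^{-1/3}$, and Lemma 5 bounds the error by $K/\log\log n$. Off that event the error is at most $a_0$. ∎

## Appendix B: Proofs of Lemmas

### Proof of Lemma 1

Let $\sigma_r$ be the arcsine distribution on $I_r=[\alpha_r,\beta_r]$, and put

$$
\sigma=\frac1{\arcsin\varrho}\int_0^\varrho\sigma_r\,\frac{dr}{\sqrt{1-r^2}} .
$$

This is a probability measure on $I_\varrho$. The potential of $\sigma_r$ is continuous on $\mathbb C$, and it takes its minimum value $\log\{(\beta_r-\alpha_r)/4\}$ throughout $I_r$. This minimum is integrable in $r$, so $\Pi$ is continuous by dominated convergence.

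For $w>0$, we have $w\notin I_r$ exactly when $r<|w-w_\circ|/w$. In that case the potential of $\sigma_r$ has derivative

$$
\frac{\mathrm{sgn}(w-w_\circ)}{\sqrt{(w-\alpha_r)(w-\beta_r)}}=\frac{\mathrm{sgn}(w-w_\circ)\sqrt{1-r^2}}{\sqrt{(w-w_\circ)^2-r^2w^2}} .
$$

Multiplying by $w$ and averaging over $r$ gives the right side of (7). Tonelli's theorem then gives the formula for $\Pi(e^y)$, with that right side in the role of $G$.

The same calculation shows that

$$
\int\frac v{v-\zeta}\,\sigma(d\zeta)=\frac{\arcsin\{\varrho v/(v-w_\circ)\}}{\arcsin\varrho}
$$

for real $v>\beta_\varrho$. The map $v\mapsto\varrho v/(v-w_\circ)$ sends $I_\varrho$ onto the cuts of the principal arcsine, together with infinity. The identity therefore extends to $\mathbb C\setminus I_\varrho$. The real part of the principal arcsine is bounded by $\pi/2$ and extends continuously to the cuts, with values $\pm\pi/2$. This proves (7) and the other claims about $G$. ∎

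### Proof of Lemma 2

Apply Lemma 1 with $\varrho=\rho$. By (7), $G(w)=\mathrm{sgn}(w-w_\circ)/\theta$ on $[w_-,w_+]$, and $G\ge1$ on $[w_+,\infty)$. Choose three constants in turn.

- Choose $w^*\in(w_+,\bar w]$ with $G\ge(1-\eta/4)/\theta$ on $[w_+,w^*]$.
- Choose $t>0$ with $w_-\eta/(8t)>4/\theta$.
- Choose $\varphi\in(0,\pi/2)$ such that $\mathrm{sgn}(w-w_\circ)G(we^{i\varphi})\ge(1-\eta/4)|G(w)|$ for all $w\in[w_-,\bar w]$ with $|w-w_\circ|\ge t$.

Let $r=\lfloor(1-\eta/4)k/2\rfloor$, and let $l$ be the largest odd integer not exceeding $\eta k/4$. Let $\zeta_j$ be the $j/r$ quantile of $\sigma$. Define $P=P_1P_2$, where

$$
P_1(w)=(w-w_\circ+t)^l+(w-w_\circ-t)^l,\qquad P_2(w)=\prod_{j=1}^r(w^2-2w\zeta_j\cos\varphi+\zeta_j^2).
$$

The degree and coefficient bounds are immediate. On $[w_-,\bar w]$ we have $P_2\ge(w_-\sin\varphi)^{2r}$. The empirical distribution of the $\zeta_j$ converges weakly to $\sigma$, and $we^{i\varphi}$ stays away from the real axis. Hence, uniformly in $w$,

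$$
\frac{wP_2'}{P_2}=2\sum_j\mathrm{Re}\frac{we^{i\varphi}}{we^{i\varphi}-\zeta_j}=2r\{G(we^{i\varphi})+o(1)\}.
$$

The polynomial $P_1$ has the sign of $w-w_\circ$. It satisfies $P_1'\ge lt^{l-1}$ and $l|P_1|\le(|w-w_\circ|+t)P_1'$. We now bound

$$
wP'/P_2=wP_1'+P_1\cdot wP_2'/P_2 .
$$

If $|w-w_\circ|\le t$, then for large $k$ we have $wP_1'\ge4k|P_1|/\theta$ and $|wP_2'/P_2|\le k/\theta$. So the right side is at least $wP_1'/2+k|P_1|/\theta$.

If $|w-w_\circ|\ge t$, the second term is at least $k|P_1|/2$. If also $w\le w^*$, it is at least $\{(1-\eta/4)^3-o(1)\}k|P_1|/\theta$, which exceeds $(1-\eta)k|P_1|/\theta$ for large $k$.

In both cases $P'\ge P_1'P_2/2\ge K^{-k}$. ∎

### Proof of Lemma 3

Let $\mathcal S$ be the space of functions $f(y)=P(e^y)g(y)$, where $P$ is a real polynomial of degree at most $k$. We first prove two inequalities for $f\in\mathcal S$.

Expansion in Legendre polynomials gives $\sup_J|P|^2\le(k+1)^2|J|^{-1}\int_JP^2$ for every interval $J$. Since $|(\log g)'|\le N$, the function $g$ varies by a bounded factor on intervals of length $1/k$. Therefore

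$$
\sup_{\mathcal Y}|f|\le Kk^{3/2}\|f\|_{L^2(\mathcal Y)}. \tag{14}
$$

Next, take $\Pi$ from Lemma 1. The function $\log|P|-k\Pi$ is subharmonic off $I_\varrho$ and bounded above near infinity. By the maximum principle, it is everywhere at most its supremum on $I_\varrho$. Put

$$
\Xi(y)=\Pi(e^y)-\Pi(w_\circ)-|y-y_\circ|/\theta(\varrho).
$$

By (7), $\Xi=0$ on $\log I_\varrho$. Outside this interval, the outward derivative of $\Xi$ is negative and decreases with the distance. Hence $\Xi(y)\le-c(1+|y-y_\circ|)$ off $\mathcal Y$.

Since $\log g(y)=-N|y-y_\circ|+O(\sqrt k)$ uniformly, it follows that $|f(y)|\le e^{k\Xi(y)+K\sqrt k}\sup_{\mathcal Y}|f|$. Consequently, for large $k$,

$$
\int_{\mathbb R\setminus\mathcal Y}|f|\le e^{-ck}\sup_{\mathcal Y}|f|. \tag{15}
$$

Let $\mathcal Y_+$ and $\mathcal Y_-$ be the half-lines to the right and left of $\mathcal Y$. By (14) and (15), the functionals $f\mapsto\int_{\mathcal Y_\pm}f$ have exponentially small norm on $\mathcal S\subset L^2(\mathcal Y)$. Their Riesz representers $u_\pm\in\mathcal S$ are smooth, and (14) gives $\sup_{\mathcal Y}|u_\pm|\le e^{-ck}$. Define

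$$
g_s(y)=g(y-s)+g(y)\{e^{Ns}u_+(y)+e^{-Ns}u_-(y)\},\qquad y\in\mathcal Y .
$$

For large $k$, we have $g(y-s)=e^{\pm Ns}g(y)$ on $\mathcal Y_\pm$. The added term therefore restores exactly the two tails of $\int e^{ly}g(y-s)\,dy$. This proves (1).

We also have $e^{-K_0}\le g(y-s)/g(y)\le e^{K_0}$. So the added term and its $s$-derivative are exponentially small relative to $g(y-s)$. Since $g\asymp\sqrt k$ on its flat top, this proves positivity and (2).

For (3), integrate $\partial_s^i\int_{\mathcal Y}\Psi(y)g(y-s)\,dy$ by parts $i$ times. The result is $\int_{\mathcal Y}\Psi^{(i)}(y)g(y-s)\,dy$ plus boundary terms. The boundary terms and the contribution of the added term are $O(k^4e^{-ck})\|\Psi\|_{C^3}$. ∎

### Proof of Lemma 4

First let the patients have independent types. Consider one observation with $A=a\le a_0$ and $\tilde T=t$, and put $u=\Lambda_0(t)-\Lambda_0(a)$. Its density is

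$$
\lambda_0(t)\int we^{-wu}\nu_a(dw)\quad\text{if }\Delta=1,\qquad \int e^{-wu}\nu_a(dw)\quad\text{if }\Delta=0,\ t=\tau .
$$

Each expression is at least $c\,\nu_a(\mathbb R)$. Expand the integrands in $w$ to degree $k$. By the moment condition, the densities of the two populations differ by at most $K^k\nu_a(\mathbb R)/k!$.

On $\{T<A^*\}$ the laws of the observation agree by assumption. The chi-squared divergence for one observation is therefore at most $(K^k/k!)^2=o(1/n)$. Hence the total variation distance for $n$ observations tends to zero.

Under either prior, the $n$ patients occupy distinct slabs with probability at least $1-1/n$. Given such covariates, their types are independent draws from the population. Passing to the prior mixtures thus adds at most $2/n$ to the distance. ∎

### Proof of Lemma 5

By symmetry, suppose that $\tilde d_0(x_0)-d_0(x_0)=\|\tilde d_0-d_0\|_\infty=6\delta$. Choose a cube $B\ni x_0$ of side $c\delta$ on which each regime varies by at most $\delta$. Put $J_1=[d_0(x_0)+2\delta,d_0(x_0)+3\delta]$ and $J_2=J_1+\delta$. For $i=1,2$, define the entire functions

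$$
L_i(u)=E\Big(I(X\in B)\int_{J_i}e(a,Z)\exp\big[w(a,Z)\{u-\Lambda_0(a_0)+\Lambda_0(a)\}\big]\,da\Big),
$$

and let $\ell_i=\log\{L_i/L_i(0)\}$. Tildes denote the same objects under $\tilde{\mathbb P}$.

*Eliminating the baseline hazard.* Each $\ell_i$ is the cumulant generating function of a distribution on $[w_-,\bar w]$. For small $|\mathrm{Im}\,u|$, it is therefore holomorphic, with $\ell_i'(u)=\ell_i'(\mathrm{Re}\,u)\{1+O(|\mathrm{Im}\,u|)\}$. On a fixed strip $|\mathrm{Im}\,u|\le s_0$ we thus have $\mathrm{Re}\,\ell_i'\ge w_-/2$ and $|\ell_i'|\le2\bar w$.

It follows that $|\ell_1(u)-\ell_1(u')|\ge w_-|u-u'|/2$ on this strip. So $\ell_1$ is injective, and its image contains the strip $\Omega=\{|\mathrm{Im}\,v|<s_1\}$ with $s_1=s_0w_-/2$. The function $\Theta=\ell_2\circ\ell_1^{-1}$ is holomorphic on $\Omega$, with $\Theta(0)=0$ and $|\Theta'|\le K$. Put $f=\Theta-\tilde\Theta$.

*Smallness on an interval.* Let $\varepsilon=\|S_{\mathbb P}-S_{\tilde{\mathbb P}}\|_\infty$ and $u_t=\Lambda_0(a_0)-\Lambda_0(t)$. For $t\in[a_0,\tau]$, we have $L_i(u_t)=S_{\mathbb P}(B,J_i,t)\ge c\delta^{p+1}$, and likewise under $\tilde{\mathbb P}$. Hence

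$$
|\ell_i(u_t)-\tilde\ell_i(\tilde u_t)|\le K\varepsilon\delta^{-p-1}.
$$

As $t$ varies, $\ell_1(u_t)$ covers the interval $[-c_0,0]$, where $c_0=w_-\lambda_-(\tau-a_0)$. Since $\tilde\Theta$ is Lipschitz, $|f|\le K\varepsilon\delta^{-p-1}$ on $[-c_0,0]$.

*Separation at a distant point.* For real $u\ge0$, the logarithmic derivative in $a$ of the integrand of $L_i$ is $u\,\partial_aw+O(1)$. For $x\in B$ and $a\in J_1\cup J_2$, Condition C2 gives $\partial_aw\ge\kappa w_-\delta$ and $\partial_a\tilde w\le-\kappa w_-\delta$. Therefore

$$
\ell_2(u)-\ell_1(u)\ge\delta(\kappa w_-\delta u-K),\qquad 
\tilde\ell_2(u)-\tilde\ell_1(u)\le-\delta(\kappa w_-\delta u-K).
$$

For $R>0$, both $\ell_1^{-1}(R)$ and $\tilde\ell_1^{-1}(R)$ are at least $R/\bar w$. Taking $R=K_1/\delta\ge1$ with $K_1$ large gives $\Theta(R)\ge R+\delta$ and $\tilde\Theta(R)\le R-\delta$. Thus $f(R)\ge2\delta$.

*Comparison.* For a suitable $K$, the function $h(v)=f(v)/\{K(v+2is_1)\}$ satisfies $|h|\le1$ on $\Omega$. Also, $|h(R)|\ge c\delta^2$. In the fixed domain $\Omega\setminus[-c_0,0]$, the harmonic measure of the slit seen from $R$ is at least $e^{-KR}$. This follows from Harnack's inequality along a chain of $O(R)$ discs. The two-constants theorem now gives

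$$
c\delta^2\le\big\{\min(1,K\varepsilon\delta^{-p-1})\big\}^{\exp(-KR)} .
$$

Since $R=K_1/\delta$ and $\delta\le a_0/6$, this implies $\varepsilon\ge\exp\{-\exp(K/\delta)\}$. ∎
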